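# Sinkhorn Drifting Trains Deep Generators from Every Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiability results for Sinkhorn drifting assume that the drift field vanishes. Training only makes a parameter gradient small. We bridge this gap for finite residual generators with noise injected in every layer and ordinary weight decay. For every target $p$ on $[-1,1]^d$ and every temperature $\tau\le1$, **every approximate stationary point** of the training objective satisfies $W_2^2(q_\theta,p)\le\tau d+\varepsilon$, for a network of size $(2d/\tau\varepsilon)^{O(d)}$. Gradient descent reaches this error, on average over its iterates, from every initialization in $(2d/\tau\varepsilon)^{O(d)}$ steps. With a likelihood-ratio estimate of the drifting update, the same bound holds for the number of samples. The proof uses a quantity that is nearly conserved across layers at a stationary point. We also show that shallow generators can have bad local minima at every width, and that zero drift does not identify $n$-point measures for any $n\ge3$ and $d\ge2$, which answers a question of He et al.

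## 1 Introduction

Drifting models [1] train a generator by regressing its outputs on shifted copies of themselves. He et al. [2] observed that, with converged Sinkhorn couplings, the shift is the velocity of the Wasserstein gradient flow of the Sinkhorn divergence. Han et al. [3] use this velocity at ImageNet scale. Its main theoretical attraction is identifiability: for smooth densities on a connected compact domain, a positive model density with zero drift equals the target [2].

Two gaps separate this from a guarantee about training, and both are noted in [2]. First, the drift is observed only where the model has mass, and identifiability was left open even for three particles. Second, a network can realize only part of the drift, so training may stop while the drift is large.

Existing long-time results concern the idealized flow, in which every particle moves freely. Hardion and Lacombe [4] treat Gaussians. Feng [5] proves an asymptotic, time-averaged bound $W_2^2\le\tau d$ for compactly supported targets and initial densities. For parametrized generators, Sanjabi et al. [6] prove convergence to stationary points but do not bound their error. The global guarantees we know assume a structured target [7, 8], and Franceschi et al. [9] describe the convergence of neural generators as an open problem.

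In this paper, we obtain Feng's constant $\tau d$ for a finite deep network, after finitely many gradient steps, for arbitrary bounded targets. The network is not linearized and the temperature is not annealed. In fixed dimension, all sizes are polynomial in $1/\tau$ and $1/\varepsilon$. To our knowledge, this is the first such guarantee for end-to-end training of a deep generator with a transport loss.

Several ingredients have precedents. Layerwise noise appears in StyleGAN [10] and in neural diffusions [11]. Residual blocks that are linear in their weights are studied for supervised learning in [12]. Constancy of the Hamiltonian is classical in optimal control, its decay over long horizons is known for Schrödinger bridges [13], and long horizons are used for deep networks in [14]. We combine these ideas to extract *second-order* information about the output distribution from *first-order* stationarity in the weights. We then turn that information into a transport bound by adapting Feng's use of the divergence of the drift [5].

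## 2 Background and Notations

We write $|\cdot|$ for Euclidean and Frobenius norms. The norm $\|w\|_{C^j}$ is the largest supremum of the operator norms of $w,\nabla w,\dots,\nabla^jw$. The letter $C$ denotes absolute constants.

### 2.1 Drift Method

Let $q_\theta$ be the law of $f_\theta(\zeta)$ for Gaussian $\zeta$, and let $Jf_\theta$ be the Jacobian in $\theta$. For a drift field $V$, the stop-gradient loss $\frac12\mathbb E|f_\theta-\mathrm{sg}(f_\theta+V(f_\theta))|^2$ has gradient

$$-\mathbb E\big[Jf_\theta(\zeta)^\top V(f_\theta(\zeta))\big].\tag{1}$$

### 2.2 Entropic OT and Sinkhorn divergence

Let $0<\tau\le1$, and let $q,p$ be probability measures on a centered box $\mathcal X$ of diameter $R\ge1$. Define

$$\mathrm{OT}_\tau(q,p)=\min_{\pi\in\Pi(q,p)}\int\tfrac12|x-y|^2d\pi+\tau D_{KL}(\pi\|q\otimes p),$$

$$S_\tau(q,p)=\mathrm{OT}_\tau(q,p)-\tfrac12\mathrm{OT}_\tau(q,q)-\tfrac12\mathrm{OT}_\tau(p,p).$$

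The optimal plan has conditionals $\pi_{q,p}(dy|x)\propto e^{\langle x,y\rangle/\tau}\nu(dy)$ for a finite measure $\nu$ equivalent to $p$. Their mean $T_{q,p}(x)$ is defined for all $x$, is a gradient field, and satisfies

$$\nabla T_{q,p}(x)=\tau^{-1}\mathrm{Cov}(Y\mid X=x).\tag{2}$$

The Sinkhorn drift is $V_{q,p}=T_{q,p}-T_{q,q}=-\nabla\varphi_{q,p}$, where we normalize $\varphi_{q,p}(0)=0$. The derivatives of $\varphi_{q,p}$ are rescaled differences of cumulants of laws on $\mathcal X$. Their cumulant generating functions are bounded on the complex ball of radius $1/R$, so Cauchy's estimate gives

$$\|\nabla^j\varphi_{q,p}\|_\infty\le(CjR/\tau)^j,\qquad j\ge1.\tag{3}$$

We use the following facts from [15, Theorem 1, Proposition 2 and Appendix B]. The divergence $S_\tau$ is symmetric and nonnegative. The potential $\varphi_{q,p}\in C(\mathcal X)$ depends continuously on $(q,p)$ for weak convergence. Finally, $S_\tau(\cdot,p)$ is convex with first variation $\varphi_{q,p}$, so

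$$S_\tau(q',p)\ge S_\tau(q,p)+\int\varphi_{q,p}\,d(q'-q).\tag{4}$$

## 3 Sinkhorn Drifting for Deep Residual Generators

### 3.1 Generator Model

Fix $\tau,\varepsilon\in(0,1]$ and a probability measure $p$ on $[-1,1]^d$.

**Residual layers.** Let $\psi:\mathbb R^d\to\mathbb R^m$ be a smooth feature map, $2\pi$-periodic in each coordinate, and let $\kappa\ge\max(1,\|\psi\|_{C^6})$. The depth $L$ is the eighth power of an integer, and $h=L^{-3/4}$. The weights are $\theta=(W_1,\dots,W_L)$ with $W_l\in\mathbb R^{d\times m}$. The latent $\zeta=(\zeta_0,\dots,\zeta_L)$ consists of independent $\mathcal N(0,I_d)$ vectors. The generator is

$$s_0=\zeta_0,\qquad s_l=s_{l-1}+\sqrt h\,\big(W_l\psi(s_{l-1})+\sqrt2\,\zeta_l\big),\qquad f_\theta(\zeta)=A\sigma(s_L).\tag{5}$$

**Output activation.** The map $\sigma$ acts coordinatewise and keeps the outputs bounded. It is the smoothed triangle wave

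$$\sigma(r)=\arcsin\big(\sqrt{1-\delta^2}\,\sin r\big),\qquad A=\frac{100d}\varepsilon,\qquad\delta=\Big(\frac{\tau}{8A^3}\Big)^2.$$

Thus we take $\mathcal X=[-\pi A/2,\pi A/2]^d$.

**Objective.** With weight decay $\lambda>0$, put

$$\mathcal J(\theta)=F(\theta)+\tfrac\lambda2|\theta|^2,\qquad F(\theta)=S_\tau(q_\theta,p).\tag{6}$$

The gradient of $F$ is exactly the drifting update (1) with $V=V_{q_\theta,p}$; see Appendix A. Only the final output enters the loss.

We write $u(s)=\varphi_{q_\theta,p}(A\sigma(s))$, so that $-\nabla u$ is the drift seen by the last layer. By (3) and $\cos\sigma\ge\delta$, every pair of measures $q,p'$ on $\mathcal X$ satisfies

$$\|\varphi_{q,p'}(A\sigma(\cdot))\|_{C^6}\le U:=(2d/\tau\varepsilon)^C.\tag{7}$$

### 3.2 Discussion of the identity

We begin with two obstructions, both proved in Appendix E. The first settles the empirical identifiability question of [2] in dimension at least two.

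**Proposition 3.1 (Zero drift does not identify).** *For all $d\ge2$, $n\ge3$ and $\tau>0$, there are measures $q,p$, each uniform on $n$ distinct points, with $p$ supported in $[-1,1]^d$, $V_{q,p}=0$ on $\operatorname{supp}q$, and $W_2^2(q,p)\ge\sin^2(\pi/n)$.*

The second shows that adding parameters and avoiding saddle points is not enough.

**Proposition 3.2 (Bad local minima at every width).** *Let $p=\frac12(\delta_{-1}+\delta_1)$. Let the generator be a trigonometric polynomial of degree at most $Q$ in a uniform latent $z\in[0,2\pi]$, with coefficients $\theta$ in an orthonormal basis. There is $c>0$ such that, for all $0<\tau\le c$, $0\le\lambda\le c$ and $Q\ge1$, the objective (6) has a local minimum with $W_2^2(q_\theta,p)\ge1-8/\pi^2$.*

Neither obstruction survives for the generator (5). We measure how well a single block can represent the current drift by

$$\operatorname{app}(\theta)=\min_{|B|\le\kappa}\big(\mathbb E|\nabla u(s_L)-B\psi(s_L)|^2\big)^{1/2}.$$

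**Theorem 3.3 (Stationarity implies the identity up to $\tau d$).** *There are absolute constants $C_1,C_2\ge1$ with the following property. Let $N=2d\kappa/(\tau\varepsilon)$, $0<\lambda\le N^{-C_1}$ and $L\ge\lambda^{-C_2}$. For every target $p$, every $\theta$ with $|\nabla\mathcal J(\theta)|\le L^{-1/4}$ satisfies*

$$W_2^2(q_\theta,p)\le\tau d+\varepsilon+6\sqrt d\,\operatorname{app}(\theta).$$

Fourier features remove the last term for all targets at once.

**Corollary 3.4.** *Let $\psi(s)=(\cos\langle\omega,s\rangle,\sin\langle\omega,s\rangle)_{\omega\in\{-Q,\dots,Q\}^d}$ with $Q=\lceil(6\pi dU/\varepsilon)^2\rceil$. Take $\kappa=\max(U,\|\psi\|_{C^6})$, $\lambda=N^{-C_1}$, and the smallest admissible $L$. This network has at most $(2d/\tau\varepsilon)^{Cd}$ parameters. For every $p$ and every $\theta$,*

$$|\nabla\mathcal J(\theta)|\le L^{-1/4}\quad\Longrightarrow\quad W_2^2(q_\theta,p)\le\tau d+2\varepsilon.$$

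The theorem follows from two statements, proved in Appendices B and C.

**Proposition 3.5 (Balance at the output).** *For an absolute constant $C_2$, if $\lambda\le1/N$, $L\ge\lambda^{-C_2}$ and $|\nabla\mathcal J(\theta)|\le L^{-1/4}$, then*

$$\Big|\,\mathbb E\Delta u(s_L)-\frac1{2\lambda}\big|\mathbb E[\nabla u(s_L)\psi(s_L)^\top]\big|^2\Big|\le\lambda.\tag{8}$$

**Proposition 3.6 (Transport certificate).** *For every $\theta$,*

$$W_2^2(q_\theta,p)\le\tau d+\frac\varepsilon2+6\sqrt d\;\mathbb E|\nabla u(s_L)|-\frac\tau{A^2}\,\mathbb E\Delta u(s_L).$$

Here is the idea. The expression inside (8) has an analogue at every layer, and at a stationary point it is nearly independent of the layer. Weight decay leaves some long stretch of layers almost unused. There the noise flattens the backpropagated potential, so the conserved value is nearly zero.

This has two consequences at the output. Since $\Delta u$ is bounded and $\lambda$ is small, the drift is nearly orthogonal to the features. Since a square is nonnegative, $\mathbb E\Delta u\ge-\lambda$. By (2), this says that the data matched to a generated point are, on average, no more spread out than the generated points matched to it. This rules out collapse.

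### 3.3 Training Loss and Algorithm

**Algorithm 1: Sinkhorn drifting with weight decay**

```
def step(theta, tau, lam, eta, n):
  q_hat, p_hat = n generated samples, n data samples
  phi_hat = potential(q_hat, p_hat, tau)   # two Sinkhorn solves
  V_hat   = -grad(phi_hat)                 # cross minus self
  g = estimate of (1) with V = V_hat, from fresh latents
  return (1 - eta*lam) * theta - eta * g
```

Call $g$ *admissible* if, given $\theta$ and the two batches, it is unbiased for (1) and has second moment at most $\Gamma^2:=4dL\kappa^2U^2$. By Appendix A, two estimators qualify. The first is backpropagation, averaged over sufficiently many latents. The second is the likelihood-ratio estimator [16], which needs only one latent:

$$g_l=\tfrac1{\sqrt2}\,\hat\varphi(f_\theta(\zeta))\,\zeta_l\,\psi(s_{l-1})^\top.\tag{9}$$

**Theorem 3.7 (Global training guarantee).** *Take the network of Corollary 3.4 and any initialization $\theta_0$. There are $\eta,K,n$, independent of $p$, with*

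$$1/\eta,\ K,\ n\le(1+|\theta_0|)^C(2d/\tau\varepsilon)^{Cd},$$

*such that Algorithm 1 with any admissible estimator satisfies, for every $p$,*

$$\frac1K\sum_{k<K}\mathbb E\,W_2^2(q_{\theta_k},p)\le\tau d+3\varepsilon.$$

*The same holds for the deterministic update $\theta_{k+1}=\theta_k-\eta\nabla\mathcal J(\theta_k)$.*

The proof is in Appendix D.

## 4 Computational tradeoff

Taking $\tau=\varepsilon/d$ and the estimator (9) gives error $4\varepsilon$ with $(2d/\varepsilon)^{O(d)}$ parameters, steps and samples. An exponent linear in $d$ is unavoidable, since any method needs at least a constant times $\varepsilon^{-d/2}$ samples for arbitrary targets in fixed dimension [17].

The exponential dependence enters only through approximating the drift by one block and estimating it from samples. The depth and tolerance in Theorem 3.3 are polynomial in $d,\kappa,1/\tau,1/\varepsilon$. Unlike policy-gradient bounds for related control problems [18], the theorem has no distribution-mismatch coefficient. It also needs approximation only at the last layer, under the model's own law.

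## Conclusion

Zero Sinkhorn drift on finitely many particles does not identify the target. For a deep residual generator with layerwise noise, however, a small training gradient identifies it up to $\tau d+\varepsilon$. This yields a finite-time guarantee from every initialization.

**Limitations.** The generator uses fresh noise in each layer, so its latent dimension grows with depth. Its feature map is frozen and shared across layers. The exponents are far too large to guide practice. For backpropagation we bound the number of steps, but the number of latents per step is bounded only for (9). The Sinkhorn problems are solved exactly. We do not prove that the term $\tau d$ is necessary, and Proposition 3.1 does not cover $d=1$.

## A Regularity of the Generator

Pathwise derivatives of (5) can be exponentially large. We show that derivatives of expectations are not.

Let $v=(v_1,\dots,v_L)$ be bounded continuous vector fields, with norm $\|v\|^2=\sum_i\|v_i\|_\infty^2$. Run (5) with $v_i$ in place of $W_i\psi$. For bounded $w$ and $l\le j$, set $P^v_{l,j}w(s)=\mathbb E[w(s_j)\mid s_l=s]$.

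**Lemma A.1.** *The map $v\mapsto P^v_{l,j}w(s)$ is analytic. Its $k$-th derivative along a direction $B$ is at most $2\,k!\,\|B\|^k\|w\|_\infty$ in absolute value.*

*Proof.* Replacing $v$ by $v+B$ shifts each $\zeta_i$ by $B_i(s_{i-1})/\sqrt2$. Comparing Gaussian transition densities gives

$$P^{v+B}_{l,j}w(s)=\mathbb E^v\Big[w(s_j)\exp\sum_{l<i\le j}\Big(\frac{\zeta_i\cdot B_i}{\sqrt2}-\frac{B_i\cdot B_i}4\Big)\,\Big|\,s_l=s\Big],\tag{10}$$

with $B_i$ evaluated at $s_{i-1}$. For complex $B$, the modulus of the exponential is at most $e^{\|\operatorname{Im}B\|^2/4}$ times the probability density associated with $\operatorname{Re}B$. So (10) is holomorphic in $B$ and bounded by $e^{\|\operatorname{Im}B\|^2/4}\|w\|_\infty$. Apply Cauchy's estimate on the circle of radius $1/\|B\|$. ∎

Since $\|(W_i\psi)_i\|\le\kappa|\theta|$, we obtain

$$\Big|\nabla_\theta\int w\,dq_\theta\Big|\le2\kappa\|w\|_\infty,\qquad\Big\|\nabla_\theta^2\int w\,dq_\theta\Big\|_{\rm op}\le4\kappa^2\|w\|_\infty.\tag{11}$$

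**The gradient of $F$.** Write $\varphi_\theta=\varphi_{q_\theta,p}$. Applying (4) in both directions gives

$$0\le F(\theta')-F(\theta)-\int\varphi_\theta\,d(q_{\theta'}-q_\theta)\le\int(\varphi_{\theta'}-\varphi_\theta)\,d(q_{\theta'}-q_\theta).$$

The right side is $o(|\theta'-\theta|)$ by (11) and continuity of the potentials. Hence $\nabla F(\theta)$ is the gradient of $\int\varphi\,dq_\theta$ with $\varphi=\varphi_\theta$ frozen.

For any frozen potential, differentiating under the expectation gives (1), because $Jf_\theta(\zeta)$ is bounded in $\zeta$, locally uniformly in $\theta$. Differentiating (10) instead shows that the same gradient is the mean of (9).

The second moment of (9) is at most $dL\kappa^2U^2/2$. The backpropagation estimator has finite variance, and its mean has norm at most $2\kappa U$. This proves both admissibility claims.

**Lemma A.2.** *Let $u_l(s)=\mathbb E[u(s_L)\mid s_l=s]$ under (5). Then $u_l$ is periodic and $\|u_l\|_{C^6}\le C(1+\kappa|\theta|)^6U$ for all $l$.*

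*Proof.* Periodicity follows from that of $\psi$ and $u$. Start the chain at $s+e$ and subtract $e$ from every state. The result is the chain started at $s$ with fields $v_i^e=W_i\psi(\cdot+e)$. Hence

$$u_l(s+e)=P^{v^e}_{l,L}[u(\cdot+e)](s).$$

The first six derivatives of $e\mapsto v^e$ have norm at most $\kappa|\theta|$. Differentiate at $e=0$, using the chain rule, Lemma A.1 and polarization. ∎

## B Proof of Proposition 3.5

In this section, $a\lesssim b$ means $a\le\lambda^{-C}b$ for an absolute $C$ that does not depend on $C_2$. Since $\lambda\le1/N\le1/2$, this absorbs constants and fixed powers of $d,\kappa,U$. The hidden factor does not depend on $L$.

Put $t=L^{1/8}$. Then $h=t^{-6}$, $hL=t^2$ and $|\nabla\mathcal J|\le t^{-2}$. Let $\mu_l$ be the law of $s_l$, and define

$$Z_l=\mu_l(\Delta u_l),\qquad M_l=\mu_l(\nabla u_l\,\psi^\top),\qquad H_l=Z_l-\frac{|M_l|^2}{2\lambda}.$$

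We must show that $|H_L|\le\lambda$.

**Step 1: A priori bounds.** By (11), $\lambda|\theta|\le|\nabla\mathcal J|+|\nabla F|\le1+2\kappa U$. So $|\theta|\lesssim1$, and Lemma A.2 gives $\|u_l\|_{C^6}\lesssim1$.

Set $\Theta_l=W_l/\sqrt h$ and $b_l=1+|\Theta_l|$. Then

$$h\sum_lb_l^2\le2t^2+2|\theta|^2\lesssim t^2,\qquad hb_l\le\sqrt h(1+|\theta|)\lesssim t^{-3}.\tag{12}$$

In particular, $hb_l\le1$ if $C_2$ is large.

With $u$ frozen, $u_l$ does not depend on $W_l$. Differentiating $\mathbb Eu_l(s_l)$ therefore gives $\nabla_{W_l}\mathcal J=\sqrt h\,E_l$, where

$$E_l=G_l+\lambda\Theta_l,\qquad G_l=\mathbb E[\nabla u_l(s_l)\psi(s_{l-1})^\top],\qquad h\sum_l|E_l|^2\le t^{-4}.\tag{13}$$

**Step 2: A layer where $H$ is small.** Split the layers into $t$ consecutive groups of $t^7$ layers each. In some group $(l_*,j]$, the weights have total norm at most $|\theta|/\sqrt t$. With those weights set to zero, the transition across the group is the heat semigroup $e^{t\Delta}$. Lemma A.1 gives

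$$\|u_{l_*}-e^{t\Delta}u_j\|_\infty\le2\kappa|\theta|U/\sqrt t.$$

The heat kernel on $\mathbb R/2\pi\mathbb Z$ is within $2\sum_{k\ge1}e^{-k^2t}\le4e^{-t}$ of the uniform law in $L^1$. On the $d$-dimensional torus the distance is thus at most $4de^{-t}$. Hence $\|u_{l_*}-c\|_\infty\lesssim t^{-1/2}$ for some constant $c$.

Central differences with step $r\le1$, together with the $C^3$ bound, give

$$\|\nabla u_{l_*}\|_\infty+\|\nabla^2u_{l_*}\|_\infty\lesssim t^{-1/2}r^{-2}+r.$$

Taking $r=t^{-1/6}$ yields

$$|H_{l_*}|\lesssim t^{-1/6}.\tag{14}$$

**Step 3: Expansion of one layer.** Let $a=\Theta_l\psi$. The transition operator of layer $l$ and its generator are

$$P_lw(s)=(e^{h\Delta}w)(s+ha(s)),\qquad\mathcal A_l=\Delta+a\cdot\nabla.$$

Consider $r\mapsto(e^{r\Delta}w)(s+ra(s))$ on $[0,h]$. Its derivative at $0$ is $\mathcal A_lw(s)$. For $k=1,2$, its $k$-th derivative involves at most $2k$ derivatives of $e^{r\Delta}w$ and at most $k$ factors $a(s)$.

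The heat semigroup contracts every $C^j$ norm. Also $\|a\|_{C^6}\le\kappa b_l$ and $\|ra\|_{C^2}\le\kappa$. Taylor's formula therefore gives, for $j\le2$ and scalar or vector-valued $w$,

$$\|(P_l-I)w\|_{C^j}\lesssim hb_l\|w\|_{C^{j+2}},\qquad\|(P_l-I-h\mathcal A_l)w\|_{C^j}\lesssim h^2b_l^2\|w\|_{C^{j+4}}.\tag{15}$$

We have $u_{l-1}=P_lu_l$ and $\mu_l=\mu_{l-1}P_l$. Thus $M_l$, $G_l$ and $M_{l-1}$ are the $\mu_{l-1}$-integrals of

$$P_l(\nabla u_l\,\psi^\top),\qquad(P_l\nabla u_l)\psi^\top,\qquad(\nabla P_lu_l)\psi^\top,$$

respectively. Comparing each with $\nabla u_l\,\psi^\top$ through the first bound in (15) gives

$$|M_l-G_l|+|M_{l-1}-G_l|\lesssim hb_l.\tag{16}$$

**Step 4: Conservation.** Define

$$I_l:=Z_l-Z_{l-1}+\langle\Theta_l,M_l-M_{l-1}\rangle=\mu_{l-1}\big((P_l\mathcal A_l-\mathcal A_lP_l)u_l\big).$$

The operator $I+h\mathcal A_l$ commutes with $\mathcal A_l$. So the second bound in (15), with $j=0$ and $j=2$, gives $|I_l|\lesssim h^2b_l^3$. By the definition of $H_l$,

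$$H_l-H_{l-1}=I_l-\frac1\lambda\Big\langle\lambda\Theta_l+\frac{M_l+M_{l-1}}2,\ M_l-M_{l-1}\Big\rangle.$$

By (13) and (16), the first entry of this inner product has norm $\lesssim|E_l|+hb_l$, and the second has norm $\lesssim hb_l$. Using (12), (13) and Cauchy–Schwarz,

$$\sum_l|H_l-H_{l-1}|\lesssim\sum_l\big(h^2b_l^3+hb_l|E_l|\big)\lesssim t^{-3}t^2+t\,t^{-2}\lesssim t^{-1}.$$

With (14), this gives $|H_L|\le\lambda^{-C}L^{-1/48}$, which is at most $\lambda$ when $C_2$ is large. ∎

## C Identity of Stationary Generators

### C.1 The self-coupling

The second-moment bound below, and the Fourier method, are those of [5, Proposition 5.2]. We also need tails.

**Lemma C.1.** *If $(X,X')\sim\pi_{q,q}$, then $\mathbb E(X_i-X_i')^2\le\tau$ and $\mathbb E\,e^{(X_i-X_i')^2/4\tau}\le\sqrt2$ for each coordinate $i$.*

*Proof.* For $0\le r<1$, let $k_r(z)=\exp\big((rz_i^2-|z|^2)/2\tau\big)$. By symmetry, $\pi_{q,q}=k_0(x-x')\,\nu(dx)\nu(dx')$ for a finite measure $\nu$.

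The Fourier transforms satisfy $0\le\hat k_r\le(1-r)^{-1/2}\hat k_0$. Integrating against $|\hat\nu|^2$ gives

$$\mathbb E\,e^{r(X_i-X_i')^2/2\tau}\le(1-r)^{-1/2}.$$

Differentiate at $r=0$ for the first claim, and take $r=1/2$ for the second. ∎

### C.2 Proof of Proposition 3.6

Write $q=q_\theta$, $x=A\sigma(s)$, $V=V_{q,p}(x)$ and $\xi=T_{q,q}(x)-x$. In this proof the subscript $i$ denotes a coordinate. Derivatives of $V$ are taken in $x$, and those of $u$ in $s$.

**Step 1: A pointwise inequality.** Define

$$m_i=\int(y_i-x_i)^2\,\pi_{q,p}(dy|x),\qquad m_i'=\int(y_i-x_i)^2\,\pi_{q,q}(dy|x).$$

By (2),

$$m_i-m_i'=\tau\,\partial_iV_i+V_i(V_i+2\xi_i).\tag{17}$$

The support conditions give $m_i\le4A^2$, $|V_i|\le2A$ and $|V_i+2\xi_i|\le6A$.

Let $\sigma_i=x_i/A$ and $\gamma=\delta^2/\cos^2\sigma_i\in(0,1]$. Differentiating $\sin\sigma(r)=\sqrt{1-\delta^2}\sin r$ gives $(\sigma_i')^2=1-\gamma$ and $\sigma_i''=-\gamma\tan\sigma_i$. Consequently,

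$$\partial_iu=-A\sigma_i'V_i,\qquad\partial_i^2u=-A^2(1-\gamma)\partial_iV_i+A\gamma V_i\tan\sigma_i.$$

Write $m_i=\gamma m_i+(1-\gamma)m_i$ and apply (17) to the second term. This gives

$$m_i\le m_i'+6|\partial_iu|-\frac\tau{A^2}\partial_i^2u+r_i,\qquad r_i=\gamma\Big(4A^2+\frac\tau AV_i\tan\sigma_i\Big).\tag{18}$$

**Step 2: The remainder.** There are three cases.

- If $\cos\sigma_i>\sqrt\delta$, then $\gamma\le\delta$ and $\gamma|\tan\sigma_i|\le\sqrt\delta$. So $r_i\le4A^2\delta+2\sqrt\delta\le A^{-3}$.
- If $\cos\sigma_i\le\sqrt\delta$ and $|\xi_i|\le A/2$, then $|x_i|\ge A$ and $|\tan\sigma_i|\ge1/(2\sqrt\delta)$. Moreover, $V_i=(T_{q,p})_i-x_i-\xi_i$ has sign opposite to $x_i$, and $|V_i|\ge1$. So $r_i\le\gamma\big(4A^2-\tau/(2A\sqrt\delta)\big)=0$.
- If $|\xi_i|>A/2$, we use $r_i\le4A^2+2/\delta\le132A^6/\tau^2$. By Jensen's inequality and Lemma C.1, this case has $q$-probability at most $\sqrt2\,e^{-A^2/16\tau}$. Since $A\ge100$ and $\tau\le1$, it contributes at most $A^{-3}$ to $\mathbb Er_i$.

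Hence $\sum_i\mathbb Er_i\le2d/A^3\le\varepsilon/2$.

**Step 3: Summation.** The plan $\pi_{q,p}$ has marginals $q$ and $p$, so $W_2^2(q,p)\le\sum_i\mathbb Em_i$. This step needs two-sided scaling. Lemma C.1 gives $\sum_i\mathbb Em_i'\le\tau d$. Summing (18) over $i$ and taking expectations proves the claim. ∎

### C.3 Proof of Theorem 3.3

Proposition 3.5 gives $-Z_L\le\lambda$ and $|M_L|^2\le2\lambda(dU+1)$. Let $B$ attain $\operatorname{app}(\theta)$, and use the norm and inner product of $L^2(\mu_L)$ for functions. Then

$$\|\nabla u\|^2=\langle B,M_L\rangle+\langle\nabla u,\nabla u-B\psi\rangle\le\kappa|M_L|+\|\nabla u\|\operatorname{app}(\theta).$$

Thus $\|\nabla u\|\le\operatorname{app}(\theta)+\sqrt{\kappa|M_L|}$. By Proposition 3.6,

$$W_2^2(q_\theta,p)\le\tau d+\frac\varepsilon2+6\sqrt d\operatorname{app}(\theta)+6\sqrt{d\kappa}\,\big(2\lambda(dU+1)\big)^{1/4}+\lambda.$$

Since $U\le N^C$, the last two terms sum to at most $\varepsilon/2$ when $C_1$ is large. ∎

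### C.4 Proof of Corollary 3.4

The Fejér kernel of order $Q$, viewed as a probability law on $[-\pi,\pi]$, has second moment at most $\pi^2/Q$. Convolve the $U$-Lipschitz field $\nabla u$ with the product of $d$ such kernels. The result is within $\pi U\sqrt{d/Q}$ of $\nabla u$ everywhere.

It has the form $B\psi$, and Parseval's identity allows $|B|\le U\le\kappa$. Hence $6\sqrt d\operatorname{app}(\theta)\le\varepsilon$ for every $\theta$ and $p$.

Finally, $\|\psi\|_{C^6}\le(2Q+1)^{d/2}(Q\sqrt d)^6$. So $m$, $\kappa$, $1/\lambda$ and $L$ are all at most $(2d/\tau\varepsilon)^{Cd}$. ∎

## D Proof of Theorem 3.7

We follow the Moreau-envelope method of Davis and Drusvyatskiy [19], allowing for minibatch bias.

**Step 1: Sampling error.** As in [20], we use the smoothness of the potentials. Let $\|\alpha-\alpha'\|_*$ be the supremum of $|\int\varphi\,d(\alpha-\alpha')|$ over all potentials $\varphi$ of pairs of measures on $\mathcal X$. By (4) and symmetry, $S_\tau$ is $1$-Lipschitz for $\|\cdot\|_*$ in each argument.

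Let $o$ be the lowest corner of $\mathcal X$. The fundamental theorem of calculus in each coordinate gives

$$\varphi(x)=\varphi(o)+\sum_{\emptyset\ne I\subset[d]}\int_{[-\pi A/2,\pi A/2]^I}\partial_I\varphi(y_I,o_{I^c})\,\mathbf 1\{y_I\le x_I\}\,dy_I.$$

The empirical mean of an indicator has expected error at most $n^{-1/2}$. So by (3), an $n$-sample empirical measure satisfies

$$\mathbb E\|\hat\alpha-\alpha\|_*\le(2d/\tau\varepsilon)^{Cd}n^{-1/2}.\tag{19}$$

**Step 2: A lower model.** At step $k$, let $e_k=2\|\hat q-q_{\theta_k}\|_*+2\|\hat p-p\|_*$. Applying (4) at $(\hat q,\hat p)$ and using the Lipschitz property gives, for all $\theta'$,

$$F(\theta')\ge F(\theta_k)+\int\hat\varphi\,d(q_{\theta'}-q_{\theta_k})-e_k.$$

Put $\rho=4\kappa^2U$. Let $D_k=\lambda\theta_k+g$ be the update direction, and let $\bar D_k$ be its mean given $\theta_k$ and the batches. By (11) and convexity of the penalty,

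$$\mathcal J(\theta')\ge\mathcal J(\theta_k)+\langle\bar D_k,\theta'-\theta_k\rangle-\frac\rho2|\theta'-\theta_k|^2-e_k.\tag{20}$$

With population measures, (20) holds at every point with $\bar D_k=\nabla\mathcal J(\theta_k)$ and $e_k=0$. In particular, $\mathcal J+\frac\rho2|\cdot|^2$ is convex.

For $\eta\le1$, Minkowski's inequality gives $\|\theta_{k+1}\|_{L^2}\le(1-\eta\lambda)\|\theta_k\|_{L^2}+\eta\Gamma$. Hence $\|D_k\|_{L^2}\le\Gamma':=2\Gamma+|\theta_0|$.

**Step 3: Descent of the envelope.** Let

$$\mathcal M(\theta)=\min_{\theta'}\{\mathcal J(\theta')+\rho|\theta'-\theta|^2\},$$

and let $\bar\theta_k$ be the unique minimizer at $\theta=\theta_k$. Put $a_k=|\bar\theta_k-\theta_k|$. Then

$$|\nabla\mathcal J(\bar\theta_k)|=2\rho a_k,\qquad\mathcal J(\bar\theta_k)\le\mathcal J(\theta_k)-\rho a_k^2.$$

Using $\bar\theta_k$ as a competitor for $\mathcal M(\theta_{k+1})$ gives

$$\mathcal M(\theta_{k+1})\le\mathcal M(\theta_k)+2\rho\eta\langle D_k,\bar\theta_k-\theta_k\rangle+\rho\eta^2|D_k|^2.$$

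By (20), $\langle\bar D_k,\bar\theta_k-\theta_k\rangle\le-\rho a_k^2/2+e_k$. Take expectations and sum over $k$. Since $0\le\mathcal M\le\mathcal J$ and $\mathcal J(\theta_0)\le R^2+|\theta_0|^2$,

$$\frac{\rho^2}K\sum_{k<K}\mathbb Ea_k^2\le\frac{R^2+|\theta_0|^2}{\eta K}+\rho\eta\Gamma'^2+2\rho\max_k\mathbb Ee_k.\tag{21}$$

**Step 4: Back to the transport error.** Corollary 3.4 applies to $\bar\theta_k$ when $2\rho a_k\le L^{-1/4}$. Otherwise we use $W_2^2\le R^2$.

By (11), the total variation distance between $q_{\theta_k}$ and $q_{\bar\theta_k}$ is at most $\kappa a_k$. A maximal coupling shows that their squared distances to $p$ differ by at most $R^2\kappa a_k$. In both cases,

$$W_2^2(q_{\theta_k},p)\le\tau d+2\varepsilon+\Lambda a_k,\qquad\Lambda=R^2(\kappa+2\rho L^{1/4}).$$

Choose $\eta$, then $K$, and then $n$ by (19), so that each term on the right of (21) is at most $\rho^2\varepsilon^2/(3\Lambda^2)$. These choices obey the stated bounds. By Cauchy–Schwarz, the average of $\Lambda\,\mathbb Ea_k$ is then at most $\varepsilon$. ∎

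## E Counterexamples

### E.1 Proof of Proposition 3.1

Work in a coordinate plane, identified with $\mathbb C$. Let $p$ be uniform on the $n$-th roots of unity, and let $q_r$ be uniform on the points $x_j=re^{i\pi(2j+1)/n}$. Expanding the squares in the cost gives

$$S_\tau(q_r,p)=\tfrac12\Phi(q_r,q_r)+\tfrac12\Phi(p,p)-\Phi(q_r,p),$$

where $\Phi(\alpha,\beta)=\max_{\pi\in\Pi(\alpha,\beta)}\{\int\langle x,y\rangle d\pi-\tau D_{KL}(\pi\|\alpha\otimes\beta)\}$.

As $r\to0$, dropping the marginal constraints gives

$$\Phi(q_r,q_r)\le\tau\log\iint e^{\langle x,x'\rangle/\tau}dq_r\,dq_r=O(r^4).$$

For $r\le2\tau$, the density $1+\langle x,y\rangle/2\tau$ defines a coupling of $q_r$ and $p$. Together with $D_{KL}\le\chi^2$, it gives $\Phi(q_r,p)\ge r^2/8\tau$. So $S_\tau(q_r,p)<S_\tau(q_0,p)$ for small $r>0$.

For large $r$, we have $\Phi(q_r,q_r)\ge r^2-\tau\log n$ and $\Phi(q_r,p)\le r$. Hence $r\mapsto S_\tau(q_r,p)$ attains its minimum at some $r>0$. At that radius, $\sum_j\langle V_{q_r,p}(x_j),x_j\rangle=0$.

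The drift lies in the plane, and dihedral symmetry forces $V_{q_r,p}(x_j)=cx_j$ with a common $c$. Therefore $c=0$. Finally, every $x_j$ is at distance at least $\sin(\pi/n)$ from every data point. ∎

### E.2 Proof of Proposition 3.2

**Step 1: The top frequency.** Let $\mathcal E=\operatorname{span}(1,\cos Qz,\sin Qz)$, and let $q_a$ be the law of $a\sin Qz$. For $y=b+a\sin(Qz+\omega)\in\mathcal E$,

$$\mathcal J(y)=S_\tau(q_a,p)+\lambda a^2/4+(1+\lambda)b^2/2,$$

which does not depend on $Q$.

As $\tau\to0$, the function $2S_\tau(q_a,p)$ converges to $W_2^2(q_a,p)=a^2/2-4a/\pi+1$. The convergence is uniform on $[1,2]$, because the drift is uniformly bounded and so these functions are equi-Lipschitz. Hence, for small $\tau$ and $\lambda$, the restriction $\mathcal J|_{\mathcal E}$ has a local minimum $y_*=a\sin Qz$, and $a\to4/\pi$ as $\tau,\lambda\to0$. Its error satisfies $W_2^2(q_a,p)\ge1-8/\pi^2$.

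**Step 2: Positive mean curvature.** Write $q=q_a$ and $\varphi=\varphi_{q,p}$, so that $\varphi''=T_{q,q}'-T_{q,p}'$. By symmetry, $T_{q,p}(x)=\tanh(x/\tau)$. The density of $q$ is $1/(\pi\sqrt{a^2-x^2})$, so $\int T_{q,p}'\,dq\to1/2$.

The map $T_{q,q}$ is increasing, takes values in $[-a,a]$, and satisfies $\int|T_{q,q}(x)-x|^2dq\le\tau$ by Lemma C.1. Therefore

$$\int T_{q,q}'\,dq\ge\frac{T_{q,q}(a)-T_{q,q}(-a)}{\pi a}\to\frac2\pi>\frac12.$$

Thus $\beta:=\int\varphi''dq>0$ for small $\tau$ and $\lambda$, independently of $Q$.

**Step 3: The other frequencies.** Let $w$ have frequencies in $\{1,\dots,Q-1\}$. Since $\varphi''$ is even, $\varphi''(y_*)$ contains only frequencies that are multiples of $2Q$. The frequencies of $w^2$ are below $2Q$. Hence $\mathbb E[\varphi''(y_*)w^2]=\beta\,\mathbb Ew^2$.

For $y\in\mathcal E$, let $\varphi_y$ be the potential of the law of $y$. The function $\varphi_y'(y)$ has period $2\pi/Q$, so it is orthogonal to $w$. By continuity of the potentials and (3), $\varphi_y''$ depends continuously on $y$, uniformly on bounded sets.

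For $y$ near $y_*$ and small $w$, inequality (4) and Taylor's formula now give

$$\mathcal J(y+w)\ge\mathcal J(y)+\tfrac\beta4\mathbb Ew^2-O(\|w\|_\infty^3)\ge\mathcal J(y_*).$$

The last step uses the equivalence of norms on trigonometric polynomials of degree at most $Q$. So $y_*$ is a local minimum of $\mathcal J$. ∎
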